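# BILEVEL PROGRAMMING: AN ELEMENTARY PROOF OF A CORRECTED STRONG STABILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong stability theorem of Dempe and Franke for the Karush-Kuhn-Tucker reformulation of a bilevel program is reconsidered. The printed statement is shown to be false, and a corrected one is proved by elementary calculus. The functions defining the reformulation, including the lower level gradients, are taken in $C^2$ and perturbed in the $C^2$ norm. It is assumed that MPEC-LICQ holds, that no biactive pair of multipliers vanishes, and that a generalized Jacobian is regular. An M-stationary point of the reformulation is then strongly stable if and only if it is S-stationary. The proof needs no inverse or implicit function theorem and no degree theory.

**Key words:** *bilevel programming, complementarity constraints, M-stationarity, S-stationarity, strong stability, smoothing*

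**Mathematics Subject Classification:** *90C31, 90C33, 91A65*

## 1 Introduction

In a bilevel program, a leader chooses $x$ and a follower answers with a solution $y$ of a problem that depends on $x$. The optimistic model is

$$\min_{x,y} F(x,y)\quad\text{s.t.}\quad G(x)\le 0,\quad y\in\operatorname*{Argmin}_{y'}\{f(x,y'):\ g(x,y')\le 0\},\tag{1.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $G$ has $k$ components and $g$ has $l$ components. Replacing the lower level by its Karush-Kuhn-Tucker conditions gives a problem in $z=(x,y,\lambda)$:

$$\min_z F(x,y)\quad\text{s.t.}\quad\begin{cases}G(x)\le0,\quad g(x,y)\le0,\quad\lambda\ge0,\quad\lambda^\top g(x,y)=0,\\ \mathcal L(z):=\nabla_y(f+\lambda^\top g)(x,y)=0.\end{cases}\tag{1.2}$$

Dempe and Franke [3] study (1.2) for a convex lower level with a constraint qualification, which we take to be the Mangasarian-Fromovitz condition (MFCQ). Their main stability result is [3, Theorem 4.5], with its S-stationary version [3, Proposition 4.6]. It asserts that an M-stationary point is strongly stable in the sense of Kojima [10] under three hypotheses: MPEC-LICQ holds, no biactive constraint has two vanishing multipliers, and all generalized Jacobians of a certain mapping $\mathcal H$ are regular.

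This assertion is false as printed, and what we prove differs from it in two respects.

1. The point has to be S-stationary (Example 5.3). We show that this condition is both necessary and sufficient.
2. The gradients $\nabla_yf$ and $\nabla_yg$, which occur in the constraints of (1.2), are assumed to be $C^2$ and are included in the $C^2$ norm of a perturbation. If only $F,f,G,g$ are measured, local uniqueness can fail (Example 5.4).

Corollary 5.2 is the theorem with these two corrections. The mapping $\mathcal H$ also omits some stationarity equations, and as a result its regularity forces every lower level constraint to be biactive. We therefore prove the more general Theorem 4.4, which uses the complete square system and has no such restriction.

The proof in [3] refers the analytic work to Klatte and Tammer [9]. The established routes to such results use degree theory [10] or inversion theorems for Lipschitz mappings and their perturbations [2, 6, 8]. For general programs with complementarity constraints, strong stability under MPEC-LICQ is characterized in [7] for C-stationary points and in [4] for M-stationary points. The latter is the closest work, and no novelty is claimed here for the general theory. Our contribution is the correction of the bilevel statement and a direct proof. Its only analytic tool, Lemma 2.2, follows from the mean value theorem and the minimization of a smooth function on a ball. The same lemma gives existence, uniqueness and the converse.

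For a feasible point $\bar z=(\bar x,\bar y,\bar\lambda)$ of (1.2), we use the index sets

$$\begin{aligned}\theta&=\{i:\ G_i(\bar x)=0\},&\eta&=\{i:\ \bar\lambda_i=0,\ g_i(\bar x,\bar y)<0\},\\ \mu&=\{i:\ \bar\lambda_i=0,\ g_i(\bar x,\bar y)=0\},&\nu&=\{i:\ \bar\lambda_i>0,\ g_i(\bar x,\bar y)=0\}.\end{aligned}$$

The indices in $\mu$ are called biactive. The set of lower level multipliers is

$$\Lambda=\{\lambda\ge0:\ \mathcal L(\bar x,\bar y,\lambda)=0,\ \lambda^\top g(\bar x,\bar y)=0\}.$$

Vector norms are Euclidean, $U_\rho(a)$ is the open ball of radius $\rho$ about $a$, and minima of vectors are taken componentwise. The $j$-th row of a matrix $A$ is $A_j$.

## 2 Definitions and an Inversion Lemma

**Definition 2.1.** The generalized Jacobian $\partial H(\bar w)$ of a locally Lipschitz mapping $H$ is the convex hull of all limits of Jacobians $\nabla H(w)$ at points of differentiability $w\to\bar w$, see [2]. For $A,B\in\mathbb R^{N\times N}$, let $[A,B]$ be the set of matrices whose $j$-th row lies on the segment from $A_j$ to $B_j$ for every $j$. It is the convex hull of its *vertices*, the matrices whose $j$-th row is $A_j$ or $B_j$ for every $j$.

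The next proof combines three known devices. These are the Chen-Harker-Kanzow-Smale smoothing of the minimum [1], the rowwise mean value argument of interval analysis [11], and the minimization of the residual, as in the classical inverse function theorem and in [2].

**Lemma 2.2.** *Let all matrices in $[A,B]$ be nonsingular. Then there is $c>0$ with the following property. Let $W\subseteq\mathbb R^N$ be open and convex, and let $P,Q\in C^1(W,\mathbb R^N)$ satisfy*

$$\|\nabla P_j-A_j\|\le c,\qquad\|\nabla Q_j-B_j\|\le c\qquad\text{on }W\text{ for all }j.\tag{2.1}$$

*Then $H=\min\{P,Q\}$ satisfies*

$$\|H(w)-H(w')\|\ge c\|w-w'\|\qquad\text{for all }w,w'\in W.\tag{2.2}$$

*Moreover, $H$ has a root in each closed ball $K\subset W$ whose center $\bar w$ and radius $\varepsilon$ satisfy $\|H(\bar w)\|<c\varepsilon/2$.*

*Proof.* By compactness, choose $c>0$ with $\|Md\|\ge(1+\sqrt N)c\|d\|$ for all $M\in[A,B]$ and all $d$. Let $\mathcal M$ be the set of matrices whose $j$-th row is within distance $c$ of the segment from $A_j$ to $B_j$ for every $j$. Then $\|Md\|\ge c\|d\|$ for $M\in\mathcal M$. For $\tau>0$ put

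$$H^\tau_j=\tfrac12\Big(P_j+Q_j-\sqrt{(P_j-Q_j)^2+\tau^2}\Big).$$

This function is $C^1$ and differs from $H_j$ by at most $\tau/2$. At each point, its gradient is a convex combination of $\nabla P_j$ and $\nabla Q_j$. The mean value theorem, applied to each component separately, therefore gives

$$H^\tau(w)-H^\tau(w')=M(w-w')\quad\text{for some }M\in\mathcal M.$$

Hence (2.2) holds for $H^\tau$ and, letting $\tau\downarrow0$, for $H$.

For small $\tau$ we have $\|H^\tau(\bar w)\|<c\varepsilon/2$, so $\|H^\tau\|>c\varepsilon/2$ on the boundary of $K$. Thus $\|H^\tau\|^2$ attains its minimum over $K$ at an interior point $w$, where $\nabla H^\tau(w)^\top H^\tau(w)=0$. The matrix $\nabla H^\tau(w)\in\mathcal M$ is nonsingular, so $H^\tau(w)=0$. It follows that $\min_K\|H\|\le\sqrt N\tau/2$ for all small $\tau$, and this minimum is zero. □

## 3 Stationarity Conditions and Multipliers

By *data* we mean a tuple $D=(F,f,G,g)$ for which

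$$F,\ f,\ G,\ g,\ \nabla_yf,\ \nabla_yg\quad\text{are of class }C^2.\tag{3.1}$$

Let $\|D\|_\rho$ be the supremum over $U_\rho(\bar x,\bar y)$ of the absolute values of the components of these functions and of their partial derivatives up to order two. A tilde marks objects formed with perturbed data $\tilde D$. Index sets always refer to the unperturbed reference point. Stationarity always refers to (1.2), so Sections 3 and 4 need neither convexity nor MFCQ.

Write $w=(z,\alpha,\beta,\gamma)\in\mathbb R^N$, where $N=n+2m+k+2l$, and

$$\mathbb L(w)=F+\alpha^\top G+\beta^\top g+\gamma^\top\mathcal L,\qquad\zeta_i=\nabla_yg_i(x,y)\gamma.$$

**Definition 3.1.** The vector $w$ solves the *M-system* if

$$\nabla_{(x,y)}\mathbb L(w)=0,\qquad\mathcal L(z)=0,\qquad\min\{\alpha,-G(x)\}=0\tag{3.2}$$

and each $i\in\{1,\dots,l\}$ satisfies at least one of

$$\begin{array}{ll}\text{(I)}&g_i\le0,\quad\lambda_i=0,\quad\beta_i=0,\\ \text{(II)}&g_i=0,\quad\lambda_i\ge0,\quad\zeta_i=0,\\ \text{(III)}&g_i=0,\quad\lambda_i=0,\quad\beta_i\ge0,\quad\zeta_i\ge0.\end{array}$$

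It solves the *S-system* if, in addition, (III) holds whenever $g_i=\lambda_i=0$. The point $z$ and the pair $(x,y)$ are then called M-stationary or S-stationary, respectively.

These are the conditions of [3, Definitions 3.1 and 3.2] together with feasibility for (1.2). Indeed, (I)–(III) require $\beta_i=0$ if $g_i<0$, and $\zeta_i=0$ if $\lambda_i>0$. At a biactive index they require $\beta_i\zeta_i=0$ or $\beta_i,\zeta_i>0$. This description by three convex sets also appears in [5, Section 3.2].

From now on, $\bar w=(\bar z,\bar\alpha,\bar\beta,\bar\gamma)$ solves the M-system for $D$.

**Definition 3.2.** MPEC-LICQ holds at $\bar z$ if the following matrix has full row rank there:

$$C=\begin{pmatrix}\nabla G_\theta&0&0\\ \nabla_xg_{\nu\cup\mu}&\nabla_yg_{\nu\cup\mu}&0\\ \nabla_x\mathcal L&\nabla_y\mathcal L&\nabla_yg_\nu^\top\end{pmatrix}.$$

We record the usual continuity argument for multipliers.

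**Lemma 3.3.** *Let MPEC-LICQ hold at $\bar z$ and let $\sigma>0$. For all sufficiently small $\rho>0$ and all $\tilde D$ with $\|\tilde D-D\|_\rho\le\rho$, every solution $w$ of the perturbed M-system with $z\in U_\rho(\bar z)$ lies in $U_\sigma(\bar w)$. If $\Lambda=\{\bar\lambda\}$, it suffices that $(x,y)\in U_\rho(\bar x,\bar y)$.*

*Proof.* Take $\rho_j\downarrow0$ with corresponding data $D^j$ and solutions $w^j$. We must show $w^j\to\bar w$.

Suppose first that $z^j\to\bar z$. For large $j$ we have $\alpha_i^j=0$ for $i\notin\theta$, $\beta^j_\eta=0$ and $\zeta^j_\nu=0$. Together with (3.2), this gives

$$(C^j)^\top(\alpha^j_\theta,\beta^j_{\nu\cup\mu},\gamma^j)=-(\nabla F^j(x^j,y^j),0),$$

where $C^j$ is formed with $D^j$ at $z^j$. These linear systems converge to the one satisfied by $(\bar\alpha_\theta,\bar\beta_{\nu\cup\mu},\bar\gamma)$. Since $C^\top$ is injective, $w^j\to\bar w$.

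Now suppose that $(x^j,y^j)\to(\bar x,\bar y)$ and $\Lambda=\{\bar\lambda\}$. Every cluster point $(a,b)\ge0$ of $(1,\lambda^j)/(1+\|\lambda^j\|)$ satisfies $a+\|b\|=1$, and it satisfies $\nabla_y(af+b^\top g)=0$ and $b^\top g=0$ at $(\bar x,\bar y)$. Thus $(\bar\lambda+b)/(1+a)\in\Lambda$, whence $b=a\bar\lambda$ and $a=1/(1+\|\bar\lambda\|)$. So $\lambda^j\to\bar\lambda$, and the first case applies. □

## 4 Strong Stability of M- and S-Stationary Points

**Definition 4.1.** An M-stationary point $\bar z$ is *strongly stable* if there is $\rho>0$ such that each $\varepsilon\in(0,\rho]$ admits a $\delta>0$ with the following property. Whenever $\|\tilde D-D\|_\rho\le\delta$, the perturbed problem has exactly one M-stationary point in $U_\rho(\bar z)$, and this point lies in $U_\varepsilon(\bar z)$.

The same definition applies to S-stationary points, and to stationary pairs with balls about $(\bar x,\bar y)$. The paper [3] considers pairs.

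Following [3], we split $\mu$ according to the signs of $(\bar\beta_i,\bar\zeta_i)$:

$$p:(+,+),\quad q:(+,0),\quad r:(0,+),\quad s:(-,0),\quad t:(0,-),\quad v:(0,0).$$

Thus $\bar w$ solves the S-system exactly when $s\cup t=\emptyset$. Under MPEC-LICQ the multipliers of $\bar z$ are unique, so this is equivalent to S-stationarity of $\bar z$.

Assume $v=\emptyset$. The following table assigns a pair of functions $h_i$ to each index.

| $i\in$ | strict inequalities at $\bar w$ | alternatives they allow | $h_i$ |
|---|---|---|---|
| $\eta$ | $g_i<0$ | (I) | $(\lambda_i,\ \beta_i)$ |
| $\nu$ | $\lambda_i>0$ | (II) | $(g_i,\ \zeta_i)$ |
| $p$ | $\beta_i>0,\ \zeta_i>0$ | (III) | $(g_i,\ \lambda_i)$ |
| $q$ | $\beta_i>0$ | (II), (III) | $(g_i,\ \min\{\lambda_i,\zeta_i\})$ |
| $r$ | $\zeta_i>0$ | (I), (III) | $(\lambda_i,\ \min\{\beta_i,-g_i\})$ |
| $s$ | $\beta_i<0$ | (II) | $(g_i,\ \zeta_i)$ |
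| $t$ | $\zeta_i<0$ | (I) | $(\lambda_i,\ \beta_i)$ |

Define $H:\mathbb R^N\to\mathbb R^N$ and an open convex neighborhood of its root $\bar w$ by

$$H=\big(\nabla_{(x,y)}\mathbb L,\ \mathcal L,\ \min\{\alpha,-G\},\ h_1,\dots,h_l\big),$$

$$W_{\sigma,\rho}=\{w\in U_\sigma(\bar w):\ (x,y)\in U_\rho(\bar x,\bar y)\}.$$

**Lemma 4.2.** *Let $v=\emptyset$ and let $\sigma>0$ be sufficiently small. For any $\rho>0$ and $\|\tilde D-D\|_\rho\le\sigma$, a vector $w\in W_{\sigma,\rho}$ solves the perturbed M-system if and only if*

$$\tilde H(w)=0,\qquad\lambda_s\ge0,\qquad\tilde g_t(x,y)\le0.\tag{4.1}$$

*If $s\cup t=\emptyset$, each such solution also solves the perturbed S-system.*

*Proof.* For small $\sigma$, the inequalities in the second column persist at $w$ for $\tilde D$. They leave only the alternatives in the third column. In the first five rows, one of these alternatives holds if and only if $\tilde h_i(w)=0$. The last two rows require in addition $\lambda_i\ge0$ and $\tilde g_i\le0$, respectively.

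If $s\cup t=\emptyset$, every index that is biactive at $w$ lies in $p\cup q\cup r$. There the table gives $\beta_i\ge0$ and $\tilde\zeta_i\ge0$. □

Call a minimum in $H$ *tied* if both entries vanish at $\bar w$. If $H_j$ is a tied minimum, let $P_j,Q_j$ be its entries. If it is an untied minimum, let $P_j=Q_j$ be the entry that is smaller at $\bar w$. Otherwise let $P_j=Q_j=H_j$. Then $P$ and $Q$ are $C^1$ by (3.1), and $H=\min\{P,Q\}$ near $\bar w$. Put $A=\nabla P(\bar w)$ and $B=\nabla Q(\bar w)$.

**Lemma 4.3.** *If $v=\emptyset$, then $\partial H(\bar w)=[A,B]$.*

*Proof.* Where $H_j$ is differentiable near $\bar w$, it touches $P_j$ or $Q_j$ from below and so has the same gradient. This proves "$\subseteq$".

Each tied minimum has a coordinate of its own ($\alpha_i$, $\lambda_i$ or $\beta_i$) as first entry, while all second entries depend only on $(x,y,\gamma)$. Starting from $\bar w$, give these coordinates the values $\pm\tau$. The signs can be chosen to make any prescribed entry of each tied minimum strictly smaller than the other. Letting $\tau\downarrow0$ shows that every vertex of $[A,B]$ lies in the convex set $\partial H(\bar w)$. □

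**Theorem 4.4.** *Let the data satisfy (3.1) and let $\bar w$ solve the M-system. Assume that $v=\emptyset$, that MPEC-LICQ holds at $\bar z$, and that all matrices in $\partial H(\bar w)$ are nonsingular.*

*(a) If $s\cup t=\emptyset$, then $\bar z$ is strongly stable both as an M-stationary and as an S-stationary point.*

*(b) If $s\cup t\ne\emptyset$, then the M-stationary point $\bar z$ is not strongly stable.*

*If $\Lambda=\{\bar\lambda\}$, both statements also hold for the pair $(\bar x,\bar y)$.*

*Proof.* By Lemma 4.3, we may take the constant $c$ of Lemma 2.2 for $A,B$. The entries of $\tilde P,\tilde Q$ and of their Jacobians are polynomials in $w$ and in the derivatives measured by $\|\cdot\|_\rho$. We can therefore fix $\sigma>0$, small enough for Lemma 4.2, such that for every $\rho$ and $\|\tilde D-D\|_\rho\le\sigma$ we have $\tilde H=\min\{\tilde P,\tilde Q\}$ on $W_{\sigma,\rho}$, with $\tilde P,\tilde Q$ satisfying (2.1) there.

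Next fix $\rho\in(0,\sigma]$ as in Lemma 3.3, put $W=W_{\sigma,\rho}$, and let $\|\tilde D-D\|_\rho\le\rho$. Lemmas 3.3 and 4.2 and inequality (2.2) give:

> $(*)$ Every perturbed M-stationary point in $U_\rho(\bar z)$ comes from a solution of (4.1) in $W$, and $\tilde H$ has at most one root in $W$.

(a) Let $\varepsilon\in(0,\rho]$. Since $H(\bar w)=0$, there is $\delta\in(0,\rho]$ such that $\|\tilde D-D\|_\rho\le\delta$ implies $\|\tilde H(\bar w)\|<c\varepsilon/4$. By Lemma 2.2, $\tilde H$ then has a root within distance $\varepsilon/2$ of $\bar w$. By Lemma 4.2, this root yields an S-stationary point in $U_\varepsilon(\bar z)$. By $(*)$, there is no other M-stationary point in $U_\rho(\bar z)$, and hence no other S-stationary point.

(b) Let $\tau>0$ be small. If there is $i\in t$, replace $g_i$ by $g_i+\tau$. Only derivatives of $g_i$ occur in $H$, so $\bar w$ remains a root. It violates $\tilde g_i\le0$.

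Otherwise take $i\in s$ and replace $f$ by $f+\tau g_i$. Both $f$ and $\lambda_i$ enter $H$ only through $\mathcal L$. Changing the coordinate $\bar\lambda_i=0$ of $\bar w$ to $-\tau$ therefore gives a root of $\tilde H$ in $W$. It violates $\lambda_i\ge0$.

In either case the only root in $W$ fails (4.1). By $(*)$, there is no M-stationary point in $U_\rho(\bar z)$. As $\tau\downarrow0$, these perturbations tend to zero in $\|\cdot\|_{\rho'}$ for every $\rho'$, so Definition 4.1 fails for every radius.

If $\Lambda=\{\bar\lambda\}$, Lemma 3.3 gives $(*)$ for pairs in $U_\rho(\bar x,\bar y)$, and the same arguments apply. □

**Remark 4.5.** In case (a), inequality (2.2) also shows that the perturbed solution $\tilde w$ satisfies $\|\tilde w-\bar w\|\le\|\tilde H(\bar w)\|/c=O(\|\tilde D-D\|_\rho)$. The perturbations in case (b) preserve convexity of the lower level.

## 5 Properties of the Original Formulation

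It remains to connect Theorem 4.4 with the hypotheses printed in [3] and to show that the corrections are needed.

Up to the order of its components, the mapping $\mathcal H$ of [3, Lemma 4.3] arises from $H$ by deleting $\beta_\eta,\zeta_\nu$ and appending $\min\{\lambda,-g\}$. It has $N$ variables and $N+|\mu|$ components. We therefore read "regular" as "of rank $N$", which is nonsingularity in the square case.

**Proposition 5.1.** *Let the data satisfy (3.1), let $v=\emptyset$, and let the lower level satisfy MFCQ at $(\bar x,\bar y)$. If all matrices in $\partial\mathcal H(\bar w)$ have rank $N$, then all matrices in $\partial H(\bar w)$ are nonsingular, $\eta=\nu=\emptyset$, and $\Lambda=\{0\}$.*

*Proof.* By MFCQ, there is $d$ with $\nabla_yg_i(\bar x,\bar y)d>0$ for all $i\in\nu\cup\mu$. For small $\tau>0$, change the following coordinates of $\bar w$.

- Put $\gamma=\bar\gamma+\tau d$, so that $\zeta_i>0$ for $i\in q$.
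- For $i\in q$, put $\lambda_i=\zeta_i/2$ or $\lambda_i=2\zeta_i$.
- Put $\lambda_i=\tau$ for $i\in p\cup s$, and $\lambda_i=-\tau$ for $i\in r\cup t$.
- Give each $\alpha_i$ or $\beta_i$ occurring in a tied minimum the value $\tau$ or $-\tau$.

At the resulting point every minimum in $H$ and $\mathcal H$ has distinct entries, and the free choices select any prescribed entries of the tied minima of $H$. Near this point, $\min\{\lambda_i,-g_i\}$ equals $-g_i$ for $i\in\nu\cup p\cup q\cup s$ and $\lambda_i$ for $i\in\eta\cup r\cup t$. Up to sign, this is the first entry of $h_i$.

Thus $\mathcal H=RH$ near this point, where the matrix $R$ depends neither on $\tau$ nor on the choices. The columns of $R$ belonging to the components $\beta_\eta,\zeta_\nu$ of $H$ are zero. Letting $\tau\downarrow0$ and taking convex combinations gives $RM\in\partial\mathcal H(\bar w)$ for all $M\in[A,B]=\partial H(\bar w)$.

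Since $RM$ has rank $N$, the matrix $M$ is nonsingular and $R$ has no zero column. Hence $\eta=\nu=\emptyset$, $\bar\lambda=0$ and $\nabla_yf(\bar x,\bar y)=0$. Every $\lambda\in\Lambda$ now satisfies $\sum_i\lambda_i\nabla_yg_i(\bar x,\bar y)d=0$, so $\lambda=0$. □

Theorem 4.4 and Proposition 5.1 give the corrected form of [3, Theorem 4.5 and Proposition 4.6].

**Corollary 5.2.** *Let the data satisfy (3.1), let $\bar w$ solve the M-system, and let the lower level satisfy MFCQ at $(\bar x,\bar y)$. Assume that $v=\emptyset$, that MPEC-LICQ holds at $\bar z$, and that all matrices in $\partial\mathcal H(\bar w)$ have rank $N$. Then $(\bar x,\bar y)$ is a strongly stable M-stationary pair in the sense of Definition 4.1 if and only if it is S-stationary. In that case it is also strongly stable as an S-stationary pair.*

The following examples have polynomial data, a convex lower level satisfying MFCQ, and no upper level constraints. The first shows that S-stationarity does not follow from the hypotheses.

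**Example 5.3.** Let $F=x^2/2-y$, $f=(y-x)^2/2$ and $g=-y$. The point $\bar z=0$ is M-stationary with $\bar\beta=-1$ and $\bar\gamma=0$, so $s=\{1\}$ and $v=\emptyset$. The rows of $C$ are $(0,-1)$ and $(-1,1)$, so MPEC-LICQ holds. The mapping

$$H=(x-\gamma,\ \gamma-\beta-1,\ y-x-\lambda,\ -y,\ -\gamma)$$

is an affine bijection, and all its components occur in $\mathcal H$. Hence all matrices in $\partial\mathcal H(\bar w)$ have rank $N=5$.

Replace $f$ by $f-\tau y$ with $\tau>0$. A solution of the M-system with $x<1$ has $\beta=x-1<0$. Then (II) forces $y=\gamma=x=0$ and $\lambda=-\tau$, which is impossible. An arbitrarily small linear perturbation thus removes all M-stationary pairs near the origin.

The second example shows that the $C^2$ norm of $(F,f,G,g)$ used in [3] is too weak, even at an S-stationary point with a square nonsingular Jacobian.

**Example 5.4.** Let $F=y+x^2/2$, $f=y^2/2$ and $l=0$. The origin is S-stationary with $\bar\gamma=-1$, MPEC-LICQ holds, and $\mathcal H=H=(x,1+\gamma,y)$.

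Choose a smooth, compactly supported function $\psi$ that equals $x^2y/2$ near the origin, and put

$$\tilde f=f+\tau^3\psi(x/\tau,y/\tau).$$

The $C^2$ norm of $\tilde f-f$ is $O(\tau)$, and $\tilde f$ is convex in $y$ for small $\tau$. Near the origin, $\tilde{\mathcal L}=y+x^2/2=F$. Every point of the parabola $y=-x^2/2$ close to the origin is therefore S-stationary with $\gamma=-1$, and uniqueness fails.

**Remark 5.5.** In case (a) of Theorem 4.4, existence does survive perturbations that are only $C^2$-small. Let $K\subset W$ be a small closed ball of radius $\varepsilon$ about $\bar w$. Lemma 2.2, applied to $H-b$, gives a continuous inverse $H^{-1}:\{b:\|b\|<c\varepsilon/2\}\to K$. A sufficiently $C^2$-small perturbation has continuous $\tilde H$ with $\|H-\tilde H\|<c\varepsilon/2$ on $K$. By Brouwer's theorem, which is used only here, the continuous self-map $w\mapsto H^{-1}(H(w)-\tilde H(w))$ of $K$ has a fixed point. This is a root of $\tilde H$. It solves the S-system because the strict inequalities in the table still persist.

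The last example shows that, for the mapping $H$, the statement about pairs in Theorem 4.4 can fail without $\Lambda=\{\bar\lambda\}$.

**Example 5.6.** Let $x\in\mathbb R^2$, $y\in\mathbb R^3$ and

$$\begin{aligned}F&=6y_2+y_3-4x_2,&f&=3y_1+\tfrac12(y_2^2+y_3^2)-x_2y_2,\\ g_1&=-y_1,&g_2&=x_1-y_1+\tfrac12y_2^2-(x_2+\tau)y_3,\end{aligned}$$

where $\tau=0$ is the unperturbed problem. For $0<\lambda_2<3$, the constraints of (1.2) reduce to $g=0$ and $\mathcal L=0$. These five equations determine $(x_1,y,\lambda_1)$ and have a nonsingular Jacobian in those variables. So MPEC-LICQ holds, and $H=0$ is the ordinary Lagrange system. Elimination turns the objective into

$$x_2\,\frac{(\lambda_2-1)(\lambda_2-2)}{1+\lambda_2}+\tau\lambda_2.$$

Its critical points are $(x_2,\lambda_2)=(2\tau,1)$ and $(-3\tau,2)$. Both have a nonsingular Hessian, so the Jacobian of the Lagrange system is nonsingular at both.

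For $\tau=0$ they give two strongly stable points $z$ with the same pair $(x,y)=0$. For $\tau\ne0$ they give two different S-stationary pairs, which tend to $0$ with $\tau$. Hence this pair is not strongly stable.
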